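# A short convergence analysis of the infinite-population Mallows-EDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Unanue, Merino and Lozano described the limit behavior of the infinite-population Estimation of Distribution Algorithm that applies 2-tournament selection and then fits a Mallows model, under the Kendall tau distance, by exact maximum likelihood. We give a short, self-contained proof of their convergence result. Let the algorithm start from a Mallows distribution with finite spread parameter, and let the fitness have a unique maximum and not increase with the distance to it. Then the algorithm converges to a fixed point centered on the segment between the initial center and the optimum. For a needle in a haystack function, we determine all fixed points and which of them are attractive. For a Mallows fitness function, we show that a limit which is not reached in finitely many steps attracts from the side on which it is approached. The proof rests on one exchange of two items, one covariance identity and one elementary inequality.

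**Keywords** Estimation of Distribution Algorithms · Permutations · Mallows Model · Kemeny Median · Dynamical Systems

## 1 Introduction

### 1.1 Context

An Estimation of Distribution Algorithm (EDA) repeatedly samples solutions from a probability model, selects the better ones, and fits a new model to them. The Mallows-EDA [2] does this on permutations, using the model of Mallows [11]. That model has two parameters, a central permutation and a spread parameter. With an infinite population, the algorithm becomes a discrete dynamical system in these parameters.

Unanue, Merino and Lozano [12] studied this system for three fitness functions: a constant, a needle in a haystack, and a Mallows probability function. They found that it can converge to a non-degenerate distribution whose center is not the optimum.

### 1.2 Motivation

The proofs in [12] are long. The new center is located through the 4-cycles and 6-cycles of a Cayley graph. The fixed points for the needle and the convergence to the optimum rely on two appendices, about a refinement of the inversion numbers and about exponential polynomials. In addition, convergence to a non-degenerate fixed point is inferred from the direction of a single step, which does not by itself exclude jumps over that point. We want a proof that avoids this machinery and covers that step.

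### 1.3 Contribution

We take as the main theorem of [12] the classification summarized in its Section 6. For the system above, started at a Mallows distribution with center $\sigma_0$ and finite spread parameter, we prove the following. Here $\sigma^*$ is the optimum.

- For a constant function, every Mallows distribution is fixed (Theorem 2).
- For a needle in a haystack, the limit is either the point mass at $\sigma^*$ or an explicit attractive non-degenerate distribution. In the second case its center lies between $\sigma_0$ and $\sigma^*$, at distance less than $\binom n2/2$ from $\sigma^*$ (Theorem 3).
- For a Mallows function, the limit exists and is a fixed point centered between $\sigma_0$ and $\sigma^*$. The non-degenerate fixed points are described by a polynomial equation and a median condition (Theorem 4).
- In the last two cases, a start that is uniform or centered at $\sigma^*$ leads to the point mass at $\sigma^*$ (Theorem 1).

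No result of [12] is used. Our Lemma 2 replaces its Cayley graph argument. Lemmas 5 and 6 replace its Appendices B and C.1. Formula (7) replaces its Appendix C.2, and Lemma 3 excludes jumps. Convergence is proved once for all unimodal functions, with arbitrary tie-breaking.

Two statements of [12] about the Mallows function need comment.

First, the limit is called attractive there without qualification. An orbit that starts at a non-attractive fixed point, which [12, Sect. 5.2.2] allows, stays there. We therefore prove attraction for limits that are not reached in finitely many steps, from the side of approach. It is two-sided when the median is unique and the fixed point equation changes sign, which is the situation considered in [12].

Second, [12, Sect. 5.2.2] asserts without proof that a single threshold on the spread parameter decides whether the center moves. This assertion is not part of the summarized classification. We prove it for the needle. For the Mallows function we neither prove nor use it.

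### 1.4 Related work

The model, the classification and the notion of segment come from [12], which extends [13]. We know of no other proof of the classification. Dynamical systems were used earlier for binary EDAs [7, 14], and [10] surveys that theory.

Our tools are classical. Pairing permutations that differ by an exchange of two items is the basic device of Hollander, Proschan and Sethuraman [8]. Lemma 1 is the known transposition, or swap-increasing, property of the Kendall distance; see Critchlow, Fligner and Verducci [4] and Caragiannis, Procaccia and Shah [1]. The link between pairwise majorities and Kemeny medians is standard [9].

The covariance computation in Lemma 3 is the one familiar for the minimum and maximum of two independent observations [5]. Monotone one-dimensional maps appear in other analyses of selection, such as [3]. Lemma 5 uses the argument behind Descartes' rule of signs. What we add is the application of these tools to the Mallows-EDA.

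Section 2 defines the system and proves the general convergence theorem. Sections 3, 4 and 5 treat the three fitness functions, and Section 6 concludes. Appendix A proves one inequality.

## 2 The Mallows-EDA as a dynamical system

### 2.1 Notation

Let $n\ge2$, let $\Sigma_n$ be the set of orderings of $n$ items, and put $N=n!$ and $D=\binom n2$. The Kendall tau distance $d(\pi,\rho)$ is the number of pairs of items that $\pi$ and $\rho$ order differently. The reverse $\bar\tau$ of $\tau$ satisfies $d(\pi,\tau)+d(\pi,\bar\tau)=D$.

The *segment* from $\sigma^*$ to $\sigma$ is
$$C(\sigma^*,\sigma)=\{\tau: d(\sigma^*,\tau)+d(\tau,\sigma)=d(\sigma^*,\sigma)\}.$$
Counting pair by pair, $\tau$ belongs to it exactly when $\tau$ agrees with $\sigma^*$ on every pair on which $\sigma$ does. Hence
$$\tau\in C(\sigma^*,\sigma)\setminus\{\sigma\}\ \Longrightarrow\ C(\sigma^*,\tau)\subseteq C(\sigma^*,\sigma)\ \text{ and }\ d(\sigma^*,\tau)<d(\sigma^*,\sigma).\tag{1}$$

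**Definition 1** A function $f:\Sigma_n\to\mathbb R$ is *unimodal at* $\sigma^*$ if $\sigma^*$ is its only maximizer and $d(\pi,\sigma^*)<d(\rho,\sigma^*)$ implies $f(\pi)\ge f(\rho)$.

Given items $i\neq j$, let $\mathcal A_{ij}$ be the set of permutations that place $i$ before $j$. Let $\pi'$ be $\pi$ with $i$ and $j$ exchanged. The map $\pi\mapsto\pi'$ is an involution that sends $\mathcal A_{ij}$ onto its complement. It preserves $d$, so $d(\pi',\rho)=d(\pi,\rho')$.

**Lemma 1** *If $\pi,\rho\in\mathcal A_{ij}$, then $d(\pi',\rho)-d(\pi,\rho)=1+2b$, where $b$ is the number of items that lie between $i$ and $j$ in both $\pi$ and $\rho$.*

**Proof** The pair $\{i,j\}$ becomes a disagreement. The only other pairs whose order changes are $\{i,l\}$ and $\{l,j\}$, for $l$ between $i$ and $j$ in $\pi$. If $l$ is also between them in $\rho$, these two pairs go from no disagreement to two. Otherwise they contribute one disagreement both before and after the exchange. $\square$

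### 2.2 Mallows model

Throughout, $q=e^{-\theta}$. The distribution $\mathrm{MM}(\sigma,\theta)$, with center $\sigma$ and spread parameter $\theta$, has probabilities $p(\pi)=q^{d(\pi,\sigma)}/\varphi(\theta)$. It is uniform for $\theta=0$. We let $\mathrm{MM}(\sigma,\infty)$ be the point mass $1_\sigma$, and call it *degenerate*.

Let $m_r$ be the number of permutations at distance $r$ from $\sigma$. We use the classical product formula [6]
$$\varphi(\theta)=\sum_{r=0}^Dm_rq^r=\prod_{j=1}^{n-1}(1+q+\dots+q^j).\tag{2}$$

Let $g=-(\ln\varphi)'$, which is the mean distance to the center. Its derivative is minus the variance of that distance. So $g$ is a continuous decreasing bijection from $\mathbb R$ onto $(0,D)$, and $g(0)=D/2$ by reversal.

Let $P=\mathrm{MM}(\sigma,\theta)$ with $0\le\theta<\infty$, and let $\sigma\in\mathcal A_{ij}$. Lemma 1 gives $p(\pi')\le q\,p(\pi)$ for every $\pi\in\mathcal A_{ij}$. Summing over $\pi$,
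$$P(\mathcal A_{ij})\ge\frac1{1+q},\quad\text{with equality if $i$ and $j$ are adjacent in }\sigma.\tag{3}$$

### 2.3 Mathematical modeling

One iteration $G$ acts on $P=\mathrm{MM}(\sigma,\theta)$, $0\le\theta<\infty$, in two steps.

*Selection.* Draw two independent permutations from $P$. The fitter one is the winner $W$ and the other is the loser $L$, with a fair coin deciding ties. Thus
$$\Pr(W=\pi,\,L=\rho)=\bigl(1+\operatorname{sgn}(f(\pi)-f(\rho))\bigr)\,p(\pi)p(\rho).\tag{4}$$
Summing over $\rho$, the law $P^S$ of $W$ has the form $p^S(\pi)=p(\pi)w(\pi)$, where $w(\pi)$ is a positive, strictly increasing function of $f(\pi)$.

*Learning.* Put $R(\tau)=E\,d(W,\tau)$, and call any minimizer of $R$ a *median*. The maximum likelihood fit is
$$G(P)=\mathrm{MM}(\sigma^+,\theta^+),\qquad \sigma^+\text{ a median},\qquad g(\theta^+)=R(\sigma^+).\tag{5}$$
Since $R>0$ and $R(\tau)+R(\bar\tau)=D$, we have $0\le\theta^+<\infty$.

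This is the operator of [12, Eqs. (3)–(5)], and as there, degenerate distributions are fixed by convention. Any choice among several medians is allowed.

An *orbit* is a sequence $P_t=\mathrm{MM}(\sigma_t,\theta_t)$ with $P_{t+1}=G(P_t)$ and $0\le\theta_0<\infty$. A distribution $P$ is a *fixed point* if it is a possible value of $G(P)$. It is *attractive* if every orbit that starts with the same center and a close enough spread parameter converges to it. For $1_\sigma$, close enough means large enough.

The number $R(\tau)$ is the sum, over all pairs of items, of the probability that $W$ disagrees with $\tau$ on that pair. This gives the *majority rule*:

- If $W$ agrees with $\sigma$ on each pair with probability at least $1/2$, then $\sigma$ is a median. If all these probabilities exceed $1/2$, it is the only median.
- Exchanging two adjacent items of $\sigma$ lowers $R$ if their probability of agreement is below $1/2$, and preserves $R$ if it equals $1/2$.

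### 2.4 Evolution of the two parameters

We first locate the new center.

**Lemma 2** *Let $f$ be unimodal at $\sigma^*$ and let $P=\mathrm{MM}(\sigma,\theta)$ with $0\le\theta<\infty$. Then every median lies in $C(\sigma^*,\sigma)$. If $\theta=0$, then $\sigma^*$ is the only median and $R(\sigma^*)<D/2$, so $P$ is not a fixed point.*

**Proof** Suppose that $\sigma$ and $\sigma^*$ both lie in $\mathcal A_{ij}$. For $\pi\in\mathcal A_{ij}$, Lemma 1 shows that $\pi'$ is farther than $\pi$ from both of them. Hence $p(\pi)\ge p(\pi')$ and $f(\pi)\ge f(\pi')$. It follows that $p^S(\pi)\ge p^S(\pi')$, strictly for $\pi=\sigma^*$.

For any $\rho\in\mathcal A_{ij}$, grouping $\pi$ with $\pi'$ and using Lemma 1 again gives
$$R(\rho')-R(\rho)=\sum_{\pi\in\mathcal A_{ij}}\bigl(p^S(\pi)-p^S(\pi')\bigr)\bigl(d(\pi,\rho')-d(\pi,\rho)\bigr)>0.\tag{6}$$
So every median places $i$ before $j$. This holds for each pair on which $\sigma$ and $\sigma^*$ agree, which proves the first claim.

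If $\theta=0$, we may take $\sigma=\sigma^*$, and the segment is $\{\sigma^*\}$. Then $R(\sigma^*)<R(\bar\sigma^*)=D-R(\sigma^*)$. $\square$

Now fix a center $\sigma$, and let $M(\theta)$ be the value of $R(\sigma)$ when $P=\mathrm{MM}(\sigma,\theta)$. Whenever the center is kept, the new spread parameter is $T(\theta)=g^{-1}(M(\theta))$.

Put $A=d(W,\sigma)$ and $B=d(L,\sigma)$. These are the distances of the two independent draws, in some order. Therefore $E(A+B)=2g$ and $E(AB)=g^2$, while $EA=M$. By (4),
$$H(\sigma,\theta):=M(\theta)-g(\theta)=\tfrac12E(A-B)=\sum_{f(\pi)>f(\rho)}p(\pi)p(\rho)\bigl(d(\pi,\sigma)-d(\rho,\sigma)\bigr).\tag{7}$$
Since $g$ decreases, $T(\theta)-\theta$ has the sign of $-H(\sigma,\theta)$.

**Lemma 3** *For every $f$ and $\sigma$, the map $T$ is continuous and strictly increasing on $[0,\infty)$.*

**Proof** By (4), the law of $(W,L)$ is proportional to $e^{-\theta(A+B)}$ times a weight that does not depend on $\theta$. Differentiating gives $M'=-\operatorname{Cov}(A,A+B)$. Moreover,
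$$\operatorname{Cov}(A,B)=g^2-M(2g-M)=(g-M)^2.$$
Thus $M'=-\operatorname{Var}A-(g-M)^2<0$, and $T$ is a composition of two continuous, strictly decreasing maps. $\square$

**Lemma 4** *Let $H(\sigma,\cdot)$ have a constant nonzero sign on an open interval $J\subseteq(0,\infty)$. Let $a$ be the right endpoint of $J$ if this sign is negative, and the left endpoint otherwise. Assume that $a=\infty$ or $H(\sigma,a)=0$. Then an orbit starting at $\mathrm{MM}(\sigma,\theta)$, $\theta\in J$, has spread parameters that stay in $J$ and move monotonically towards $a$ for as long as the center is kept. If it is kept forever, they converge to $a$.*

**Proof** If $a$ is finite, then $T(a)=a$. By Lemma 3 and the sign of $H$, the point $T(\theta)$ lies strictly between $\theta$ and $a$, and this also holds for $a=\infty$. The iterates are therefore monotone. Their limit is $\infty$ or a root of $H(\sigma,\cdot)$, so it is $a$. $\square$

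### 2.5 Convergence for unimodal functions

**Theorem 1** *Let $f$ be unimodal at $\sigma^*$, and let $(P_t)$ be an orbit.*

*(i) We have $\sigma_{t+1}\in C(\sigma^*,\sigma_t)$ for all $t$, and the center changes at most $d(\sigma^*,\sigma_0)$ times.*

*(ii) The orbit converges to a fixed point $\mathrm{MM}(\sigma_\infty,\theta_\infty)$ with $\sigma_\infty\in C(\sigma^*,\sigma_0)$ and $0<\theta_\infty\le\infty$.*

*(iii) If $\sigma_0=\sigma^*$ or $\theta_0=0$, then $\theta_t$ increases strictly and the limit is $1_{\sigma^*}$.*

*(iv) Suppose that no $P_t$ equals the limit. Then there is an open interval $J$ with endpoint $\theta_\infty$, containing $\theta_t$ for all large $t$, such that every orbit starting at $\mathrm{MM}(\sigma_\infty,\theta)$, $\theta\in J$, has the same limit. The limit is attractive if it is degenerate. It is also attractive if $\sigma_\infty$ is the only median at $\theta_\infty$ and $H(\sigma_\infty,\cdot)$ changes sign there.*

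**Proof** (i) This follows from Lemma 2 and (1).

(ii) By (i) and (1), the center is eventually a constant $\sigma_\infty\in C(\sigma^*,\sigma_0)$. From then on $\theta_{t+1}=T(\theta_t)$. By Lemma 3 this sequence is monotone, so it has a limit $\theta_\infty\in[0,\infty]$.

If $\theta_\infty=\infty$, the limit is the fixed point $1_{\sigma_\infty}$. Otherwise, by continuity, $\sigma_\infty$ is a median at $\theta_\infty$ and $T(\theta_\infty)=\theta_\infty$. So the limit is again a fixed point, and Lemma 2 excludes $\theta_\infty=0$.

(iii) A uniform distribution may be regarded as centered at $\sigma^*$. By (i), the center then stays at $\sigma^*$. By unimodality, every term of (7) with $\sigma=\sigma^*$ is nonpositive, and those with $\pi=\sigma^*$ are negative. So $H(\sigma^*,\cdot)<0$, the spread parameter increases, and it has no finite limit.

(iv) Write $\sigma=\sigma_\infty$. By (4), the functions $\varphi^2H(\sigma,\cdot)$ and $\varphi^2\,(R(\tau)-R(\sigma))$, for $\tau\ne\sigma$, are polynomials in $q$. The first is nonzero because the orbit is not eventually constant. The others are nonzero because they equal $d(\sigma,\tau)$ at $q=0$.

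Choose $J$ with endpoint $\theta_\infty$, on the side of approach, so that it contains none of their finitely many zeros. It contains $\theta_t$ for all large $t$, so these functions have the same signs on $J$ as along the orbit. Thus $\sigma$ is the only median throughout $J$, and Lemma 4 applies with $a=\theta_\infty$.

For a degenerate limit, this is attraction. In the last case of the statement, $\sigma$ remains the only median near $\theta_\infty$ by continuity, and Lemma 4 applies on the other side as well. $\square$

## 3 Limit behavior under a constant function

With a constant function there is no selection pressure, and the model does not move.

**Theorem 2** *If $f$ is constant, then $G(P)=P$ for every Mallows distribution $P$.*

**Proof** Let $P=\mathrm{MM}(\sigma,\theta)$ be non-degenerate. By (4), $P^S=P$. If $\theta>0$, then (3) and the majority rule make $\sigma$ the only median, and $R(\sigma)=g(\theta)$ gives $\theta^+=\theta$. If $\theta=0$, then $R\equiv D/2$, so $\theta^+=0$. $\square$

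## 4 Limit behavior under a needle in a haystack function

In this section $f$ takes one value at $\sigma^*$ and a common smaller value elsewhere, so it is unimodal. We find the threshold at which the center moves, compare it with the only root of $H$, and deduce the classification.

Let $P=\mathrm{MM}(\sigma,\theta)$, $k=d(\sigma,\sigma^*)$ and $p^*=p(\sigma^*)=q^k/\varphi(\theta)$. By (4),
$$P^S=(1-p^*)P+p^*1_{\sigma^*},\qquad\text{and so}\qquad H(\sigma,\theta)=p^*\bigl(k-g(\theta)\bigr).\tag{8}$$
Thus $H(\sigma,\cdot)$ has a positive root exactly when $0<k<D/2$. That root is $\hat\theta_k=g^{-1}(k)$.

### 4.1 When the center is kept

**Lemma 5** *For $1\le k\le D$ there is a number $\tilde\theta_k\in(0,\infty)$ with the following property. The center $\sigma$ is the only median if $\theta>\tilde\theta_k$, one of several medians if $\theta=\tilde\theta_k$, and not a median if $\theta<\tilde\theta_k$. These three cases occur when $(1-q)\varphi(\theta)-2q^k$ is positive, zero and negative, respectively.*

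**Proof** By (3) and (8), $W$ agrees with $\sigma$ on each pair with probability at least $(1-p^*)/(1+q)$. Since $\sigma\ne\sigma^*$, some pair adjacent in $\sigma$ is reversed in $\sigma^*$, and for that pair the bound is attained. By the majority rule, the three cases are decided by the sign of $2(1-p^*)-(1+q)$. This is the sign of $(1-q)\varphi(\theta)-2q^k$.

That expression is negative at $q=1$. For $0<q<1$, setting $m_r=0$ for $r>D$,
$$\frac{(1-q)\varphi(\theta)-2q^k}{(1-q)\,q^D}=\sum_{r\ge0}\bigl(m_r-2\cdot\mathbf 1_{r\ge k}\bigr)\,q^{r-D}.\tag{9}$$

By (2), $\varphi$ is $1+q$ times a polynomial of degree $D-1$ whose coefficients are all at least $1$. Hence $m_r\ge2$ for $0<r<D$, while $m_0=m_D=1$. The coefficients in (9) are therefore nonnegative for $r<D$, positive for $r=0$, and negative for $r\ge D$. So (9) decreases strictly from $+\infty$ to $-\infty$ on $0<q<1$, and it has exactly one zero. $\square$

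**Lemma 6** *If $1\le k<D/2$, then $\tilde\theta_k<\hat\theta_k$.*

The proof is in Appendix A.

### 4.2 Fixed points and convergence

**Theorem 3** *Let $f$ be a needle in a haystack function with optimum $\sigma^*$, and write $k=d(\sigma,\sigma^*)$.*

*(i) If $1\le k<D/2$, every orbit starting at $\mathrm{MM}(\sigma,\theta)$ with $\theta>\tilde\theta_k$ keeps its center and converges monotonically to $\mathrm{MM}(\sigma,\hat\theta_k)$.*

*(ii) The non-degenerate fixed points are exactly the distributions $\mathrm{MM}(\sigma,\hat\theta_k)$ with $1\le k<D/2$. These and $1_{\sigma^*}$ are attractive. No other degenerate distribution is the limit of an orbit.*

*(iii) Every orbit converges to $1_{\sigma^*}$ or to some $\mathrm{MM}(\sigma,\hat\theta_k)$ with $\sigma\in C(\sigma^*,\sigma_0)$ and $1\le k<D/2$.*

**Proof** (i) By Lemma 5, the center is kept on $(\tilde\theta_k,\infty)$, and by Lemma 6 this interval contains $\hat\theta_k$. By (8), $H$ is negative on $(\tilde\theta_k,\hat\theta_k)$, zero at $\hat\theta_k$, and positive on $(\hat\theta_k,\infty)$. Apply Lemma 4 to both intervals.

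(ii) A non-degenerate fixed point has $\theta>0$ by Lemma 2, and it satisfies $H(\sigma,\theta)=0$. By (8), it is of the stated form. Conversely, these distributions are attractive fixed points by (i), and $1_{\sigma^*}$ is attractive by Theorem 1(iii). If $k\ge1$, then (8) is positive for large $\theta$, so $T(\theta)<\theta$ there. Hence the spread parameter cannot tend to infinity while the center remains $\sigma$.

(iii) Combine (ii) with Theorem 1(ii). $\square$

Table 1 collects the cases. At $\theta_0=\tilde\theta_k$, the choice of median decides whether the center moves.

**Table 1** Orbits for the needle in a haystack function, with $k=d(\sigma_0,\sigma^*)$

| Initial center | Initial spread | Behavior |
|---|---|---|
| any | $\theta_0=0$ | converges to $1_{\sigma^*}$ |
| $k=0$ | any | converges to $1_{\sigma^*}$ |
| $k\ge1$ | $\theta_0<\tilde\theta_k$ | the next center lies in $C(\sigma^*,\sigma_0)\setminus\{\sigma_0\}$ |
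| $1\le k<D/2$ | $\theta_0>\tilde\theta_k$ | converges to $\mathrm{MM}(\sigma_0,\hat\theta_k)$ |
| $k\ge D/2$ | $\theta_0>\tilde\theta_k$ | the spread parameter decreases until the center moves |

## 5 Limit behavior under a Mallows function

Now let $f$ be the probability function of $\mathrm{MM}(\sigma^*,\theta^*)$, with $0<\theta^*<\infty$. It is unimodal, so Theorem 1 already gives convergence. It remains to describe the fixed points and the motion towards them.

Since $f(\pi)>f(\rho)$ exactly when $d(\pi,\sigma^*)<d(\rho,\sigma^*)$, formula (7) becomes
$$\varphi(\theta)^2H(\sigma,\theta)=\sum_{d(\pi,\sigma^*)<d(\rho,\sigma^*)}q^{d(\pi,\sigma)+d(\rho,\sigma)}\bigl(d(\pi,\sigma)-d(\rho,\sigma)\bigr).\tag{10}$$
This is the polynomial of [12, Eq. (23)].

**Theorem 4** *Let $f$ be a Mallows function as above.*

*(i) Every orbit converges to a fixed point centered in $C(\sigma^*,\sigma_0)$, with the attraction properties of Theorem 1(iv). The limit is $1_{\sigma^*}$ if $\sigma_0=\sigma^*$ or $\theta_0=0$.*

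*(ii) A non-degenerate $\mathrm{MM}(\sigma,\theta)$ is a fixed point if and only if $\theta>0$, the sum (10) vanishes, and $\sigma$ is a median.*

*(iii) Let an orbit start at $\mathrm{MM}(\sigma,\theta)$ with $\theta>0$, and suppose that it keeps its center forever.*

- *If $H(\sigma,\theta)<0$, the spread parameter increases to the nearest root of (10) above $\theta$, or to $\infty$ if there is none.*
- *If $H(\sigma,\theta)>0$, then (10) has a positive root below $\theta$, and the spread parameter decreases to the nearest one.*
- *If $H(\sigma,\theta)=0$, the orbit is constant.*

**Proof** Part (i) is Theorem 1. Part (ii) follows from (5), (7) and Lemma 2. In (iii), if $H(\sigma,\theta)>0$, the spread parameter decreases by Lemma 3, and Theorem 1(ii) makes its limit a positive root. The rest follows from Lemma 4 and the sign of $T(\theta)-\theta$. $\square$

**Remark 1** For every $f$, the center is kept whenever $\theta>\ln(1+\sqrt2)$. Indeed, by (3), both draws agree with $\sigma$ on a given pair with probability at least $(1+q)^{-2}>1/2$, so the majority rule applies. For unimodal $f$, a center $\sigma\ne\sigma^*$ moves whenever $\theta$ is small enough, by Lemma 2 and continuity.

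## 6 Conclusions and future work

For a unimodal function, the infinite-population Mallows-EDA converges for two reasons. The center can only move along the segment towards the optimum, by the exchange identity (6). While the center rests, the spread parameter follows an increasing map, by Lemma 3. For the needle in a haystack function, the mixture formula (8) and one inequality make the classification explicit.

Two finer questions about the Mallows function are left open. One is whether the two regimes of Remark 1 are always separated by a single threshold. The other is whether (10) can have a positive root at which it does not change sign. Convergence depends on neither. Finite populations and approximate medians lie outside the model treated here.

## Appendix A

**Proof of Lemma 6** The hypothesis forces $n\ge3$ and $k\le(D-1)/2$. It suffices to find one $\theta>0$ such that
$$g(\theta)\ge\frac{D-1}2\qquad\text{and}\qquad(1-q)\,\varphi(\theta)>2q.\tag{A.1}$$
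The first inequality gives $\theta\le\hat\theta_k$. The second gives $\theta>\tilde\theta_k$ by Lemma 5, because $q\ge q^k$.

For $n=3$, take $q=3/5$. Then $\varphi=1+2q+2q^2+q^3=3.136$. So $g=3.288/3.136>1$ and $(1-q)\varphi=1.2544>1.2$.

For $n\ge4$, put $S=\sum_{j=1}^{n-1}j^2=D(2n-1)/3$ and take $\theta=2/S$. By (2), for every spread parameter the distance to the center is distributed as a sum of independent variables with values in $[0,j]$, for $j=1,\dots,n-1$. Their variances are at most $j^2/4$. Hence $g'\ge-S/4$, and $g(\theta)\ge D/2-1/2$.

Next, $(\ln\varphi)'=-g\ge-D/2$ on $[0,\infty)$, so $\varphi(\theta)\ge Ne^{-\theta D/2}$. The ratio $N/S$ equals $12/7$ at $n=4$. It increases with $n$, because $S+n^2<(n+1)S$. Therefore
$$\frac{1-q}{q}\,\varphi(\theta)>\theta Ne^{-\theta D/2}=\frac{2N}{S}\,e^{-3/(2n-1)}\ge2\cdot\frac{12}{7}\,e^{-3/7}>2,$$
where the last step uses $e^{3/7}<\sqrt e<12/7$. This proves (A.1). $\square$
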